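\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Sparse deep neural networks estimate partial derivatives at the minimax rate in high-dimensional regression}
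\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial derivatives of a fitted network measure the relevance of its inputs and, unlike its weights, are identifiable. For deep softplus networks with an $\ell_1$-constraint, Wu and Li (2024) bounded the squared $L^2$ error of these derivatives by $n^{-1/4}$, up to logarithmic factors. They asked when a faster rate is possible and whether their boundary condition can be weakened. We construct an estimator in the same network class for which the model and its partial derivatives both converge at the rate $\sqrt{\log d/n}$, with no further logarithm and no dependence on the widths. The bound holds under the assumptions of Wu and Li. It also holds with no boundary condition, for any unknown design whose one-dimensional conditional densities are bounded below on intervals. In that setting we prove that the rate is minimax optimal in high dimensions. The estimator adds to the square loss a penalty built from balancing weights. Some change of this kind is needed: the worst-case rate of constrained least squares is exactly $(\log d/n)^{1/4}$, although it comes within logarithmic factors of the optimal rate when the inputs are independent.
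\end{abstract}

\section{Introduction}

Suppose that $n$ independent observations satisfy $y_i=f_0(x_i)+\xi_i$, where $x_i\in\R^d$ and $d$ may be far larger than $n$. If $f_0$ is linear, its gradient is the coefficient vector. Over an $\ell_1$-ball and for well-conditioned designs, the optimal squared error for this vector is of order $\sqrt{\log d/n}$ \citep{RWY}. If $f_0$ is nonlinear, the partial derivatives take over the role of the coefficients in variable selection \citep{Rosasco}, and one may ask whether they can be estimated equally well.

For prediction, deep networks with $\ell_1$-constrained weights behave much like linear models. Their Rademacher complexity is of order $\sqrt{\log d/n}$ at any width \citep{BM,NTS,GRS}, and \citet{Taheri} gave related guarantees for penalized estimators.

Most results on derivatives concern a fixed dimension. For targets of smoothness $\varsigma$, \citet{DDJY} used a gradient penalty and Green's formula to obtain a squared gradient error of $n^{-\varsigma/(d+4\varsigma)}$, up to logarithms. \citet{XY} improved this to $n^{-\varsigma/(d+2\varsigma)}$ for targets with zero normal derivative on the boundary, and \citet{AM} reached nearly minimax rates with higher-order Sobolev penalties. \citet{DLLX} used interpolation inequalities to pass from $L^2$ to uniform convergence for smooth networks. These results do not address $d>n$. In that regime the closest work, and the best bound that we know, is due to \citet{WL}. For least squares over $\ell_1$-constrained softplus networks with $P$ parameters, their Theorem 3.16 bounds the squared gradient error by a quantity of order
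\begin{equation}\label{eq:WL}
n^{-1/4}\sqrt{\log P}\,\log n .
\end{equation}
They assume that the log-density of the inputs has bounded partial derivatives, and that the true and the fitted networks both have zero normal derivative on the boundary.

The known exponent for derivatives is therefore half of the exponent for prediction. The loss arises when Green's formula is followed by the Cauchy--Schwarz inequality, which bounds the squared gradient error by the unsquared prediction error. It was not known whether this loss belongs to the proof, to the estimator or to the problem.

We show that it can be removed by changing the estimator. Our main result, Theorem \ref{thm:main}, gives a network $\tilde f$ in the same class such that
\[
\E\|\tilde f-f_0\|_{L^2}^2+\E\|\nabla\tilde f-\nabla f_0\|_{L^2}^2=\mathcal O\Big(\sqrt{\log(2d)/n}\Big).
\]
This holds under the hypotheses of \citet{WL}. It also holds under a second condition on the design, which involves neither a boundary condition nor smoothness of the density. The noise needs only a bounded conditional variance. Under the second condition the rate is minimax optimal (Theorem \ref{thm:minimax}), while least squares has worst-case rate $(\log d/n)^{1/4}$ and is nearly optimal for independent inputs (Theorem \ref{thm:ls}).

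Two ideas in the construction are borrowed. Choosing weights from the design by a convex balancing program is the method of \citet{JM} and \citet{HW} for estimating linear functionals. Making the residuals nearly orthogonal to a family of test vectors is the principle of the Dantzig selector \citep{CT}. Our contribution is to find one array of weights that controls the whole gradient field. It rests on a substitute for Green's formula that has no boundary term, and on a complexity bound for weighted derivatives of networks that loses nothing in the sum over the $d$ coordinates. Our lower bound for least squares is in the spirit of \citet{PM}, who showed that the Lasso can be polynomially suboptimal for ill-conditioned linear designs.

\textbf{Notations}. A point is written $x=(x^1,\dots,x^d)$, and $x^{-j}$ is $x$ without its $j$-th coordinate. The $k$-th derivative in $x^j$ is $\partial_j^k$. For an array, $\|\cdot\|_\infty$ is the largest absolute entry, and for a matrix $\|\cdot\|_{1,1}$ is the sum of the absolute entries. For a scalar or vector function $g$ we put $\|g\|_{L^2}^2=\E_x\|g(x)\|_2^2$, where $\E_x$ integrates over the input distribution. For $v\in\R^n$ we write $P_nv=n^{-1}\sum_iv_i$ and $\|v\|_n^2=P_nv^2$. A function is identified with its vector of sample values when convenient. Products of vectors and scalar maps applied to vectors act entrywise. For sets, $AA'=\{aa':a\in A,a'\in A'\}$, and $\aco A$ consists of the finite sums $\sum c_ma_m$ with $a_m\in A$ and $\sum|c_m|\le1$. Throughout,
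\[
\delta_n=\sqrt{\log(2d)/n}.
\]
Unless stated otherwise, $C$ depends only on the depth $L$, the radius $r$ and the input bound $R$ introduced below, and may change from line to line.

\section{Problem setup}

This section fixes the model and the network class, which are those of \citet{WL}, and then defines the new estimator.

\subsection{Nonparametric regression problems}

We observe $n$ independent copies $(x_i,y_i)$ of a pair satisfying
\[
y=f_0(x)+\xi,\qquad \E[\xi\mid x]=0.
\]
The input $x$ has an unknown density $p$ on a set $\cX\subset\R^d$. An estimator $f$ is assessed by its prediction error $\|f-f_0\|_{L^2}^2$ and its derivative error $\|\nabla f-\nabla f_0\|_{L^2}^2$. Our upper bounds hold whatever the number of variables on which $f_0$ depends.

\subsection{Sparse deep neural networks}

Let $\sigma(t)=\log(1+e^t)-\log2$. Fix a depth $L\ge2$ and widths $d_0=d,d_1,\dots,d_{L-1},d_L=1$. For matrices $\theta_l\in\R^{d_l\times d_{l-1}}$, put
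\[
f_\Theta(x)=\theta_L\sigma(\theta_{L-1}\cdots\sigma(\theta_1x)\cdots),\qquad
\cF_r=\Big\{f_\Theta:\sum_{l=1}^L\|\theta_l\|_{1,1}\le r\Big\}.
\]
We work with a closed subclass $\cF\subseteq\cF_r$ that contains $f_0$, and set $\cH=\{f-g:f,g\in\cF\}$. The main case is $\cF=\cF_r$. A proper subclass is used only to impose the boundary condition of \citet{WL}. The constrained least squares estimator is
\begin{equation}\label{eq:ls}
\hat f\in\argmin_{f\in\cF}P_n(y-f)^2 .
\end{equation}

\subsection{Nonparametric estimation of partial derivatives}

If $h$ has zero normal derivative, Green's formula writes $\|\nabla h\|_{L^2}^2$ as the inner product of $h$ with $-\Delta h-\nabla h\cdot\nabla\log p$. This suggests testing the residuals against such expressions. Since $p$ is unknown and the boundary condition may fail, we let the design choose the differential operator.

For an array $W\in\R^{n\times d\times8}$ and $h\in\cH$, define $T_Wh\in\R^n$ and the imbalance $D(W)$ by
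\[
(T_Wh)_i=\sum_{j=1}^d\sum_{k=1}^8W_{ijk}\,\partial_j^kh(x_i),\qquad
D(W)=\sup_{h\in\cH}P_n\big[\|\nabla h\|_2^2-h\,T_Wh\big].
\]
The function $D$ is convex, and it is nonnegative because $0\in\cH$. The order $8$ comes from Lemma \ref{lem:green}. The first step uses only the inputs and selects
\begin{equation}\label{eq:W}
\hat W\in\argmin_W\big\{D(W)+\delta_n\|W\|_\infty\big\}.
\end{equation}
The second step computes the \emph{balanced estimator}
\begin{equation}\label{eq:est}
\tilde f\in\argmin_{f\in\cF}\big\{P_n(y-f)^2+M(f)\big\},\qquad
M(f)=\sup_{h\in\cH}\big|P_n[(y-f)\,T_{\hat W}h]\big| .
\end{equation}
The partial derivatives of $f_0$ are estimated by those of $\tilde f$. Once $\cF$ is given, there is no tuning parameter.

It is enough to solve \eqref{eq:W} and \eqref{eq:est} to within an additive error $\delta_n$, and the proofs allow for this. Since $\cF$ is separable in $C^8$ on bounded sets, all suprema are measurable, and such approximate solutions can be chosen measurably from countable dense sets.

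\section{Main results}

We treat the model first, then its partial derivatives, and finally the optimality of the rates. All proofs are in the appendices.

\subsection{Convergence of the model}\label{sec:model}

We use a form of Rademacher complexity that allows arbitrary multipliers. This is the reason why a second moment of the noise suffices.

\begin{definition}[Multiplier complexity]
Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. For a bounded set $A\subset\R^n$, let $\cC(A)$ be the least $K$ such that $\sup_{a\in A}\|a\|_\infty\le K$ and
\[
\E_\epsilon\sup_{a\in A}\Big|\frac1n\sum_{i=1}^n\epsilon_iv_ia_i\Big|\le K\|v\|_n\,\delta_n\qquad\text{for all }v\in\R^n.
\]
\end{definition}

\begin{assumption}[Bounded inputs and noise variance]\label{ass:basic}
We have $\cX\subseteq[-R,R]^d$, and $\E[\xi^2\mid x]\le\tau^2$ almost surely.
\end{assumption}

Although $T_Wh$ is a sum of $8d$ terms with arbitrary coefficients, the next lemma shows that its complexity is of the same order as that of the networks.

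\begin{lemma}[Complexity of networks and their derivatives]\label{lem:complexity}
For all $x_1,\dots,x_n\in[-R,R]^d$ and all $W\in\R^{n\times d\times8}$,
\begin{gather*}
\cC(\cH)+\cC(\{h^2:h\in\cH\})+\cC(\{\|\nabla h\|_2^2:h\in\cH\})\le C,\\
\cC(\{T_Wh:h\in\cH\})\le C\|W\|_\infty .
\end{gather*}
\end{lemma}

\begin{theorem}[Convergence of the model]\label{thm:model}
Under Assumption \ref{ass:basic},
\begin{align}
\E\|\hat f-f_0\|_{L^2}^2&\le C(1+\tau)\delta_n,\label{eq:model-ls}\\
\E\big[\|\tilde f-f_0\|_{L^2}^2+M(\tilde f)+M(f_0)\big]&\le C(1+\tau)\big(1+\E\|\hat W\|_\infty\big)\delta_n.\label{eq:model-bal}
\end{align}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:model-ls} follows from the layer-by-layer contraction argument of \citet{BM}, and we do not claim it as new. The purpose of \eqref{eq:model-bal} is to control the penalty $M$ at the same rate as the squared prediction error.
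\end{remark}

\subsection{Convergence of partial derivatives}\label{sec:deriv}

Some condition on the design is needed, since the data say little about $\partial_jf_0$ when $x^j$ is almost constant. Either of the following is sufficient.

\begin{assumption}[Boundary condition and bounded score]\label{ass:A}
The set $\cX$ is a Lipschitz domain, $\log p$ is Lipschitz on $\cX$ with $\|\nabla\log p\|_\infty\le b_1$, and every $f\in\cF$ has zero normal derivative almost everywhere on $\partial\cX$.
\end{assumption}

\begin{assumption}[Conditional densities bounded below]\label{ass:B}
There are $a,\kappa>0$ and measurable functions $c_j(x^{-j})$ and $\ell_j(x^{-j})\ge a$ with the following property. For each $j$, almost surely, the conditional density $p_j(\cdot\mid x^{-j})$ of $x^j$ given $x^{-j}$ is at least $\kappa$ on $[c_j-\ell_j,c_j+\ell_j]$ and vanishes elsewhere.
\end{assumption}

Assumption \ref{ass:B} places no condition on the networks, so it allows $\cF=\cF_r$. The density may be discontinuous or unbounded. On $\cX=[-R,R]^d$, the bound $\|\nabla\log p\|_\infty\le b_1$ alone implies Assumption \ref{ass:B}, with $a=R$ and $\kappa=e^{-2Rb_1}/(2R)$.

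\begin{lemma}[Green-type inequality]\label{lem:green}
Suppose that Assumption \ref{ass:basic} holds together with Assumption \ref{ass:A} or \ref{ass:B}. Then there are measurable functions $w_{jk}$ with $|w_{jk}|\le B$ such that
\begin{equation}\label{eq:green}
\|\nabla h\|_{L^2}^2\le\E_x\Big[h\sum_{j=1}^d\sum_{k=1}^8w_{jk}\,\partial_j^kh\Big]\qquad\text{for all }h\in\cH.
\end{equation}
Under Assumption \ref{ass:A} one may take $B=\max(1,b_1)$. Under Assumption \ref{ass:B} one may take $B=C_0\kappa^{-1}\max(a^{-2},R^5)$, with $C_0$ an absolute constant.
\end{lemma}

The functions $w_{jk}$ depend on the unknown density of all $d$ variables, and we make no attempt to estimate them. Their existence is enough to bound the value of the program \eqref{eq:W}.

\begin{lemma}[Balance of the weights]\label{lem:balance}
Under the assumptions of Lemma \ref{lem:green},
\[
\E\big[D(\hat W)+\delta_n\|\hat W\|_\infty\big]\le C(1+B)\delta_n.
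\]
\end{lemma}

These lemmas lead to the main result.

\begin{theorem}[Convergence of partial derivatives]\label{thm:main}
Suppose that Assumption \ref{ass:basic} holds together with Assumption \ref{ass:A} or \ref{ass:B}, and let $B$ be as in Lemma \ref{lem:green}. For all $n$ and $d$, all hidden widths and all $f_0\in\cF$, the estimator \eqref{eq:est} satisfies
\[
\E\|\tilde f-f_0\|_{L^2}^2+\E\|\nabla\tilde f-\nabla f_0\|_{L^2}^2\le C(1+\tau)(1+B)\sqrt{\frac{\log(2d)}{n}},
\]
where $C$ depends only on $L$, $r$ and $R$. The same bound holds for $\E P_n\|\nabla\tilde f-\nabla f_0\|_2^2$.
\end{theorem}

\begin{remark}
(i) The hypotheses of \citet{WL}, with the regularity needed for the divergence theorem, give Assumptions \ref{ass:basic} and \ref{ass:A}. One takes $\tau$ to be their bound $b_0$ on the residuals, and $\cF$ to be the networks in $\cF_r$ with zero normal derivative. Compared with \eqref{eq:WL}, the exponent of $n$ is doubled, the factor $\log n$ is removed, and $\log P$ is replaced by $\log(2d)$. Under Assumption \ref{ass:B} the boundary condition is removed as well, and the estimator does not need to know $\cX$.

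(ii) Nothing is assumed about the eigenvalues of the covariance matrix of $x$. For the design used in Theorem \ref{thm:ls}(ii), the smallest eigenvalue tends to zero while $B$ stays bounded.

(iii) Unlike \citet{WL}, we do not track the dependence of $C$ on $L$ and $r$. The constant given by the proof grows quickly with the depth.
\end{remark}

Thresholding the fitted derivatives recovers the relevant variables. Put $S_0=\{j:\|\partial_jf_0\|_{L^2}>0\}$ and $\hat S_t=\{j:\|\partial_j\tilde f\|_n>t\}$.

\begin{corollary}[Variable selection]\label{cor:selection}
Under the assumptions of Theorem \ref{thm:main}, if $\|\partial_jf_0\|_{L^2}\ge3t>0$ for all $j\in S_0$, then
\[
\PP(\hat S_t\ne S_0)\le C(1+\tau)(1+B)\,\delta_n/t^2 .
\]
\end{corollary}

\subsection{Optimality of the rates}\label{sec:opt}

Softplus networks represent linear functions exactly. The Fano argument for $\ell_1$-balls \citep{RWY} therefore gives a matching lower bound, which we state in a form valid for every design.

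\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let all hidden widths be at least $2$, let $\xi\sim N(0,\tau^2)$ be independent of $x$, and let $\tau,\gamma>0$. There are $c,n_0>0$, depending only on $L,r,R,\tau,\gamma$, such that the following holds. If $n\ge n_0$, $d\ge n^{1/2+\gamma}$ and $\log(2d)\le n$, then for every input distribution on $[-R,R]^d$,
\[
\inf_{\hat g}\sup_{f_0\in\cF_r}\E\|\hat g-\nabla f_0\|_{L^2}^2\ge c\sqrt{\frac{\log(2d)}{n}} .
\]
The infimum is over all estimators of the gradient, including those that know the input distribution.
\end{theorem}

In this range of $d$, Theorems \ref{thm:main} and \ref{thm:minimax} determine the minimax risk over $\cF_r$ up to a constant, for every design that satisfies Assumption \ref{ass:B}. The last theorem describes what happens without the penalty $M$.

\begin{theorem}[Partial derivatives of least squares]\label{thm:ls}
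Let $\cF=\cF_r$, and let $\hat f$ be any solution of \eqref{eq:ls}.

\emph{(i)} Under Assumptions \ref{ass:basic} and \ref{ass:B},
\[
\E\|\nabla\hat f-\nabla f_0\|_{L^2}^2\le CB\sqrt{1+\tau}\,\Big(\frac{\log(2d)}{n}\Big)^{1/4}.
\]

\emph{(ii)} For every $L\ge2$ and $r>0$ there are $R>0$ and $n_0$ with the following property. Let $n\ge n_0$, $d\ge n$ and $\log(2d)\le n$. Let all hidden widths be at least $2$, and let $\xi$ be a uniform sign independent of $x$. Then there are a density $p$ on $[-R,R]^d$ with $\|\nabla\log p\|_\infty\le1/R$ and a function $f_0\in\cF_r$ such that
\[
\PP\bigg(\|\nabla\hat f-\nabla f_0\|_{L^2}^2\ge\frac{R^2}{2}\Big(\frac{\log(2d)}{n}\Big)^{1/4}\bigg)\ge\frac12 .
\]

\emph{(iii)} Under Assumptions \ref{ass:basic} and \ref{ass:B}, if $x^1,\dots,x^d$ are independent, then
\[
\E\|\nabla\hat f-\nabla f_0\|_{L^2}^2\le C'(1+\tau)\sqrt{\frac{\log(2d)}{n}}\,\log^7(2n),
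\]
where $C'$ depends only on $L,r,R,a,\kappa$.
\end{theorem}

\begin{remark}
(i) The design in part (ii) satisfies Assumption \ref{ass:B} with $a=R$ and $\kappa=e^{-2}/(2R)$. On the same data, the derivative error is thus $\mathcal O(\delta_n)$ for $\tilde f$ and at least of order $\sqrt{\delta_n}$ for $\hat f$. In the example, $f_0$ varies in a direction in which the inputs barely move. Least squares then gains more by spending its $\ell_1$ budget on the noise than on $f_0$.

(ii) Both lower bounds concern the full class $\cF_r$. We make no claim of optimality for the subclass in Assumption \ref{ass:A}, which can be very small. The functions used for Theorem \ref{thm:minimax} have about $\sqrt{n/\log d}$ relevant variables, so faster rates for much sparser targets are not excluded.
\end{remark}

\section{Conclusion}

For $\ell_1$-constrained softplus networks, the gradient can be estimated at the rate $\sqrt{\log d/n}$ that is optimal for linear models. This needs neither a boundary condition nor knowledge of the input density, and it yields consistent variable selection. Least squares nearly attains this rate for independent inputs, but can fall back to its square root for dependent ones.

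Several questions remain. The results concern global solutions of optimization problems over networks, and we have not studied their computation or run experiments. The inputs are still assumed to be bounded. Finally, we have not determined the best dependence on the depth, or the smallest power of the logarithm in Theorem \ref{thm:ls}(iii).

\appendix

\section{Proof of Section \ref{sec:model}}

We first record some standard rules for Rademacher averages, in the form that we need.

\begin{lemma}\label{lem:rules}
Let $A,A'\subset\R^n$ be bounded.
\begin{enumerate}
\item[(a)] If $A$ has at most $d$ elements, all with $\|a\|_\infty\le K$, then $\cC(A)\le\sqrt2K$.
\item[(b)] $\cC(\aco A)=\cC(A)$ and $\cC(cA)=|c|\,\cC(A)$. Both $\cC(A+A')$ and $\cC(A\cup A')$ are at most $\cC(A)+\cC(A')$.
\item[(c)] If $\cC(A)\le K$ and $\phi$ is $\Lambda$-Lipschitz on $[-K,K]$, then $\cC(\phi(A))\le\sqrt2|\phi(0)|+2\Lambda K$.
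\item[(d)] $\cC(AA')\le8\,\cC(A)\,\cC(A')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the sub-Gaussian maximal inequality for the at most $2d$ vectors $\pm va$. Part (b) follows from the definition.

For (c) we use the contraction inequality \citep[Theorem 4.12]{LT}: if the maps $\phi_i$ are $1$-Lipschitz and vanish at $0$, then for every bounded $T\subset\R^n$,
\[
\E\sup_{t\in T}\Big|\sum_i\epsilon_i\phi_i(t_i)\Big|\le2\,\E\sup_{t\in T}\Big|\sum_i\epsilon_it_i\Big|.
\]
Extend $\phi$ to a $\Lambda$-Lipschitz map on $\R$. Take $T=vA$ and $\phi_i(t)=v_i\{\phi(t/v_i)-\phi(0)\}/\Lambda$, with $\phi_i=0$ if $v_i\Lambda=0$. The constant $\phi(0)$ is handled by (a).

For (d), rescale so that $\cC(A)=\cC(A')=1$, and write $aa'=(a+a')^2/4-(a-a')^2/4$. We have $\cC(A\pm A')\le2$, and $t^2/4$ is $1$-Lipschitz on $[-2,2]$. By (c), each of the two terms contributes at most $4$.
\end{proof}

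Symmetrization gives two consequences. If a class of functions $\mathcal G$ has $\cC(\mathcal G)\le K$ on every sample, then
\begin{equation}\label{eq:sym1}
\E\sup_{g\in\mathcal G}|P_ng-\E_xg|\le2K\delta_n.
\end{equation}
Given the inputs, the $\xi_i$ are independent and centered. Hence, for any set $A\subset\R^n$ that depends only on the inputs, taking $v=(\xi_i)_i$ gives
\begin{equation}\label{eq:sym2}
\E\Big[\sup_{a\in A}|P_n\xi a|\;\Big|\;x_1,\dots,x_n\Big]
\le2\,\cC(A)\,\delta_n\,\E\big[\|\xi\|_n\mid x_1,\dots,x_n\big]\le2\tau\,\cC(A)\,\delta_n.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:complexity}]
Define classes of functions by
\[
\cZ_1=r\aco\{x\mapsto x^j:1\le j\le d\},\qquad\cZ_{l+1}=r\aco\sigma(\cZ_l).
\]
Every row of every $\theta_l$ has $\ell_1$-norm at most $r$, so $\cF_r\subseteq\cZ_L$. Since $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$, Lemma \ref{lem:rules} gives
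\begin{equation}\label{eq:Z}
\cC(\cZ_l)\le(2r)^lR.
\end{equation}
The bounds for $\cH$ and $\{h^2\}$ now follow from parts (b) and (d).

Let $\Sigma=\{\rho\in[0,1]^d:\sum_j\rho_j\le1\}$. We claim that for each $l\le L$ there is an absolutely convex class $\cU_l$, with $\cC(\cU_l)\le C$ on every sample, such that each $z\in\cZ_l$ admits $\rho\in\Sigma$ with
\begin{equation}\label{eq:claim}
\partial_j^kz\in\rho_j\,\cU_l\qquad(1\le j\le d,\ 1\le k\le8).
\end{equation}
For $l=1$ and $z(x)=u\cdot x$, take $\rho_j=|u^j|/r$, and let $\cU_1$ consist of the constants in $[-r,r]$.

Suppose that the claim holds for $l$. Let $\cU_l^m$ be the set of products of $m$ elements of $\cU_l$, and put
\[
\cV_l=\aco\bigcup_{m=1}^8\sigma^{(m)}(\cZ_l)\,\cU_l^m .
\]
Each $\sigma^{(m)}$ is Lipschitz, so $\cC(\cV_l)\le C$ by \eqref{eq:Z} and Lemma \ref{lem:rules}. For $z\in\cZ_l$, Fa\`a di Bruno's formula reads
\[
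\partial_j^k\sigma(z)=\sum_\Pi\sigma^{(|\Pi|)}(z)\prod_{I\in\Pi}\partial_j^{|I|}z,
\]
where $\Pi$ runs over the partitions of $\{1,\dots,k\}$. There are at most $8!$ of them. The term of $\Pi$ lies in $\rho_j^{|\Pi|}\cV_l\subseteq\rho_j\cV_l$, and so $\partial_j^k\sigma(z)\in8!\,\rho_j\cV_l$.

An element of $\cZ_{l+1}$ has the form $r\sum_bc_b\sigma(z_b)$ with $\sum_b|c_b|\le1$. Let $\rho^{(b)}$ correspond to $z_b$. By absolute convexity, \eqref{eq:claim} holds at level $l+1$ with $\rho=\sum_b|c_b|\rho^{(b)}\in\Sigma$ and $\cU_{l+1}=8!\,r\,\cV_l$. This proves the claim.

Now let $h=f-g\in\cH$ and $\cU=2\,\cU_L$. Averaging the vectors $\rho$ of $f$ and $g$, we obtain $\rho\in\Sigma$ and $u_{jk}\in\cU$ with $\partial_j^kh=\rho_ju_{jk}$. Put $A_k=\{(W_{ijk})_{i\le n}:1\le j\le d\}$. Then
\[
\|\nabla h\|_2^2=\sum_j\rho_j^2u_{j1}^2\in\aco(\cU\,\cU),\qquad
T_Wh=\sum_{k=1}^8\sum_j\rho_jW_{\cdot jk}u_{jk}\in\sum_{k=1}^8\aco(A_k\,\cU).
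\]
Part (a) of Lemma \ref{lem:rules} gives $\cC(A_k)\le\sqrt2\|W\|_\infty$, and parts (b) and (d) finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:model}]
Put $\tilde h=\tilde f-f_0\in\cH$. Comparing the objective in \eqref{eq:est} at $\tilde f$ and at $f_0$ gives
\[
P_n\tilde h^2+M(\tilde f)\le2P_n\xi\tilde h+M(f_0)+\delta_n .
\]
Therefore
\[
\|\tilde h\|_{L^2}^2+M(\tilde f)\le\sup_{h\in\cH}|P_nh^2-\E_xh^2|+2\sup_{h\in\cH}|P_n\xi h|+M(f_0)+\delta_n .
\]
By Lemma \ref{lem:complexity}, \eqref{eq:sym1} and \eqref{eq:sym2}, the two suprema have expectations at most $C\delta_n$ and $C\tau\delta_n$. Moreover $M(f_0)=\sup_h|P_n[\xi\,T_{\hat W}h]|$, and $\hat W$ depends only on the inputs. Hence \eqref{eq:sym2} and Lemma \ref{lem:complexity} give $\E M(f_0)\le C\tau\delta_n\E\|\hat W\|_\infty$. This proves \eqref{eq:model-bal}. The same argument without $M$ proves \eqref{eq:model-ls}.
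\end{proof}

\section{Proof of Section \ref{sec:deriv}}

\begin{proof}[Proof of Lemma \ref{lem:green}]
Under Assumption \ref{ass:A} we argue as in \citet{DDJY} and \citet{WL}. The field $hp\nabla h$ has no flux through $\partial\cX$, so the divergence theorem gives
\[
\|\nabla h\|_{L^2}^2=-\E_x\big[h(\Delta h+\nabla h\cdot\nabla\log p)\big].
\]
Take $w_{j1}=-\partial_j\log p$, $w_{j2}=-1$ and $w_{jk}=0$ for $k>2$.

Now let Assumption \ref{ass:B} hold. Let $\nu$ be the uniform probability measure on $[-1,1]$, and let $\cA\phi=-((1-t^2)\phi')'$ be the Legendre operator. Since $1-t^2$ vanishes at $\pm1$, this operator is symmetric in $L^2(\nu)$ on all of $C^\infty[-1,1]$, with no boundary condition. The orthonormal Legendre polynomials $Q_m$ satisfy
\[
\cA Q_m=\lambda_mQ_m,\qquad\lambda_m=m(m+1),\qquad\sup_{[-1,1]}|Q_m'|=\tfrac12\sqrt{2m+1}\,\lambda_m .
\]
Let $\phi=\sum_m\phi_mQ_m$ be smooth. By symmetry, $\cA^N\phi$ has coefficients $\lambda_m^N\phi_m$ for every $N$. Thus the $\phi_m$ decay faster than any power of $m$, and the series may be differentiated term by term. By the Cauchy--Schwarz inequality,
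\begin{equation}\label{eq:legendre}
\sup_{[-1,1]}|\phi'|^2\le\frac14\Big(\sum_{m\ge1}\frac{2m+1}{\lambda_m^2}\Big)\Big(\sum_{m\ge1}\lambda_m^4\phi_m^2\Big)=\frac14\int\phi\,\cA^4\phi\,d\nu .
\end{equation}
The first sum equals $1$ because $(2m+1)/\lambda_m^2=m^{-2}-(m+1)^{-2}$. Since $\cA$ annihilates constants, there are fixed polynomials $\alpha_k$ such that $\cA^4\phi=\sum_{k=1}^8\alpha_k\phi^{(k)}$.

Define
\[
w_{jk}(x)=\frac{\ell_j^{\,k-3}\,\alpha_k\big((x^j-c_j)/\ell_j\big)}{8\,p_j(x^j\mid x^{-j})}
\]
where $|x^j-c_j|\le\ell_j\le R$ and $p_j\ge\kappa$. These conditions hold almost surely, and we set $w_{jk}=0$ elsewhere. Then $|w_{jk}|\le C_0\kappa^{-1}\max(a^{-2},R^5)$.

Fix $j$ and $x^{-j}$, and let $\phi(t)$ be the value of $h$ at $x^j=c_j+\ell_jt$. Then $\phi^{(k)}=\ell_j^k\partial_j^kh$. The conditional density cancels in the following conditional expectation, and \eqref{eq:legendre} gives
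\[
\E_x\Big[h\sum_{k=1}^8w_{jk}\partial_j^kh\;\Big|\;x^{-j}\Big]
=\frac1{4\ell_j^2}\int\phi\,\cA^4\phi\,d\nu
\ge\frac{\sup|\phi'|^2}{\ell_j^2}
\ge\E_x\big[(\partial_jh)^2\mid x^{-j}\big].
\]
Taking expectations and summing over $j$ proves \eqref{eq:green}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
Put $W^*_{ijk}=w_{jk}(x_i)$, so that $\|W^*\|_\infty\le B$. For $h\in\cH$ let
\[
G_h=\|\nabla h\|_2^2-h\sum_{j,k}w_{jk}\partial_j^kh .
\]
Lemma \ref{lem:green} says that $\E_xG_h\le0$. On any sample, the vector of values of $G_h$ is $\|\nabla h\|_2^2-h\,T_{W^*}h$. By Lemmas \ref{lem:complexity} and \ref{lem:rules}, it follows that $\cC(\{G_h:h\in\cH\})\le C(1+B)$. Hence \eqref{eq:sym1} gives
\[
\E D(W^*)=\E\sup_{h\in\cH}P_nG_h\le\E\sup_{h\in\cH}(P_nG_h-\E_xG_h)\le C(1+B)\delta_n .
\]
Finally, $D(\hat W)+\delta_n\|\hat W\|_\infty\le D(W^*)+B\delta_n+\delta_n$ by \eqref{eq:W}.
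\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $D\ge0$, Lemma \ref{lem:balance} gives both $\E D(\hat W)\le C(1+B)\delta_n$ and $\E\|\hat W\|_\infty\le C(1+B)$. The second bound and \eqref{eq:model-bal} show that, for $\tilde h=\tilde f-f_0$,
\[
\E\big[\|\tilde h\|_{L^2}^2+M(\tilde f)+M(f_0)\big]\le C(1+\tau)(1+B)\delta_n .
\]
We have $\tilde h\in\cH$ and $\tilde h=(y-f_0)-(y-\tilde f)$. The definitions of $D$ and $M$ therefore give
\[
P_n\|\nabla\tilde h\|_2^2\le D(\hat W)+P_n[\tilde h\,T_{\hat W}\tilde h]\le D(\hat W)+M(f_0)+M(\tilde f).
\]
Taking expectations proves the empirical bound. By Lemma \ref{lem:complexity} and \eqref{eq:sym1},
\[
\E\sup_{h\in\cH}\Big|P_n\|\nabla h\|_2^2-\|\nabla h\|_{L^2}^2\Big|\le C\delta_n,
\]
and the bound in $L^2$ follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:selection}]
Let
\[
Z=P_n\|\nabla\tilde f-\nabla f_0\|_2^2+\max_j\big|\|\partial_jf_0\|_n^2-\|\partial_jf_0\|_{L^2}^2\big| .
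\]
The $d$ functions $(\partial_jf_0)^2$ are bounded by $r^{2L}$. Theorem \ref{thm:main}, Lemma \ref{lem:rules}(a) and \eqref{eq:sym1} thus give $\E Z\le C(1+\tau)(1+B)\delta_n$. Suppose that $Z\le t^2$. For $j\notin S_0$ we have $\|\partial_jf_0\|_n=0$ almost surely, so $\|\partial_j\tilde f\|_n\le t$. For $j\in S_0$ we have $\|\partial_j\tilde f\|_n\ge\sqrt8\,t-t>t$. Markov's inequality applied to $Z$ completes the proof.
\end{proof}

\section{Proof of Section \ref{sec:opt}}

Both lower bounds use the following fact. If all hidden widths are at least $2$, then
\begin{equation}\label{eq:linear}
\{x\mapsto\beta\cdot x:\|\beta\|_1\le v_0\}\subseteq\cF_r,\qquad v_0=(r/(4L))^L .
\end{equation}
To see this, put $b=r/(4L)$ and let $\|u\|_1\le b$. Give $\theta_1$ the rows $u^\top$ and $-u^\top$. Take $\theta_l=b\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ for $1<l<L$ and $\theta_L=b(1,-1)$, padded with zeros. The total norm is at most $4bL=r$. Since $\sigma(t)-\sigma(-t)=t$, this network computes $b^{L-1}u\cdot x$.

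\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Put $s=\lceil1/\delta_n\rceil$ and $m=\lfloor d/s\rfloor$. For large $n$ we have $s\le2/\delta_n\le2\sqrt n$. As $d\ge n^{1/2+\gamma}$, it follows for large $n$ that $m\ge2$ and $\log(2m)\ge c_\gamma\log(2d)$, where $c_\gamma>0$ depends only on $\gamma$. Let
\[
\mu=c_0\delta_n,\qquad c_0=\min\Big\{\frac{v_0}{2},\frac{\tau}{R}\sqrt{\frac{c_\gamma}{2}}\Big\}.
\]
Choose $s$ disjoint blocks of $m$ coordinates. Independently in each block, give a uniformly chosen coordinate of $\beta$ the value $\pm\mu$ with a uniform sign. Set all other coordinates to zero. Then $\|\beta\|_1=s\mu\le v_0$, so $f_0(x)=\beta\cdot x$ lies in $\cF_r$.

Write $\beta_{(b)}$ for block $b$, $\mathbb D$ for the data and $I$ for mutual information. The blocks are independent, and $I(\beta;\mathbb D)$ is at most the average Kullback--Leibler divergence to the law of the data under $f_0=0$. Hence
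\[
\sum_{b=1}^sI(\beta_{(b)};\mathbb D)\le I(\beta;\mathbb D)\le\frac{n}{2\tau^2}\E(\beta\cdot x)^2\le\frac{nR^2s\mu^2}{2\tau^2}\le\frac s4\log(2m).
\]
The third inequality holds because the random signs remove the cross terms. Each $\beta_{(b)}$ is uniform on $2m$ points. By Fano's inequality, any decoders of the $s$ blocks have average error probability at least
\[
1-\frac14-\frac{\log2}{\log(2m)}\ge\frac14 .
\]

Given an estimator $\hat g$ with finite risk, put $\hat\beta=\E_x\hat g(x)$. Jensen's inequality gives $\|\hat g-\beta\|_{L^2}^2\ge\|\hat\beta-\beta\|_2^2$. Decode each block by the candidate nearest to $\hat\beta_{(b)}$. Distinct candidates are at distance at least $\sqrt2\mu$, so an error forces $\|\hat\beta_{(b)}-\beta_{(b)}\|_2^2\ge\mu^2/2$. The Bayes risk is therefore at least $s\mu^2/8\ge c_0^2\delta_n/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ls}(i)]
The quantity $\cC$ dominates the supremum norm, so Lemma \ref{lem:complexity} gives $|\sum_{j,k}w_{jk}\partial_j^kh|\le CB$ on $\cX$ for all $h\in\cH$. By \eqref{eq:green}, $\|\nabla h\|_{L^2}^2\le CB\|h\|_{L^2}$. Take $h=\hat f-f_0$, and apply Jensen's inequality and \eqref{eq:model-ls}.
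\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ls}(ii)]
In this proof $c$, $C$ and $n_0$ depend only on $L$ and $r$. The number $R\le1$ is chosen at the end. Note that $n^{-1/2}\le\delta_n\le1$.

\emph{Step 1: the design and the target.}
Let $k=\lceil\delta_n^{-1/2}\rceil$, $J=\{1,\dots,k\}$ and $S=R^{-1}\sum_{j\in J}x^j$. Let $p$ be proportional to $1/\cosh S$ on $[-R,R]^d$. Then $\|\nabla\log p\|_\infty\le1/R$. The coordinates outside $J$ are uniform, and are independent of each other and of those in $J$.

The density of $S$ is proportional to $g_k(t)/\cosh t$, where $g_k$ is the density of a sum of $k$ independent uniform variables on $[-1,1]$. The function $g_k$ is even and nonincreasing in $|t|$. Chebyshev's association inequality therefore gives
\[
\E_xS^2\le\frac{\int t^2/\cosh t\,dt}{\int1/\cosh t\,dt}=\frac{\pi^2}{4}.
\]
Let $f_0$ use one unit in each layer, with first-layer weights $r/(Lk)$ on $J$ and all later weights equal to $r/L$. Then $f_0\in\cF_r$, and $f_0(x)=\varphi(RS/k)$ for a function $\varphi$ with
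\[
\varphi(0)=0,\qquad|\varphi'|\le(r/L)^L,\qquad\varphi'(0)=V:=2^{1-L}(r/L)^L .
\]
In particular,
\begin{equation}\label{eq:f0}
\|f_0\|_{L^2}^2\le\frac{CR^2}{k^2}\le CR^2\delta_n,\qquad\|\nabla f_0(x)\|_2\le\frac{C}{\sqrt k},\qquad\sum_{j\in J}\partial_jf_0(0)=V .
\end{equation}

\emph{Step 2: linearization.}
For a function $f$ put $\beta_f=\nabla f(0)$ and $e_f(x)=f(x)-\beta_f\cdot x$. We claim that, for all $f\in\cF_r$ and $x\in[-R,R]^d$,
\begin{equation}\label{eq:lin}
\|\beta_f\|_1\le V,\qquad\|\nabla e_f(x)\|_1\le CR,\qquad\cC(\{e_f:f\in\cF_r\})\le CR^2 .
\end{equation}
The first bound follows from $\beta_f^\top=2^{1-L}\theta_L\cdots\theta_1$, the submultiplicativity of $\|\cdot\|_{1,1}$, and the inequality of arithmetic and geometric means.

For the other two, put $\sigma_1(t)=\sigma(t)-t/2$, so that $\sigma_1(0)=0$ and $|\sigma_1'(t)|\le|t|/4$. Every $z\in\cZ_l$ satisfies $|z|\le r^lR$ and $\|\nabla z\|_1\le r^l$ on the cube, so $\|\nabla\sigma_1(z)\|_1\le CR$. Also $\cC(\sigma_1(\cZ_l))\le CR^2$ by \eqref{eq:Z} and Lemma \ref{lem:rules}(c). We have $e_z=0$ for $z\in\cZ_1$, and
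\[
e_z=r\sum_bc_b\big\{e_{z_b}/2+\sigma_1(z_b)\big\}\qquad\text{for }z=r\sum_bc_b\sigma(z_b)\in\cZ_{l+1}.
\]
Induction on $l$ proves \eqref{eq:lin}.

\emph{Step 3: networks with an accurate gradient fit little noise.}
Define
\[
\cN=\{f\in\cF_r:\|\nabla f-\nabla f_0\|_{L^2}^2\le R^2/k\},\qquad\bar\beta_f=\E_x\nabla f .
\]
By \eqref{eq:lin}, every $f\in\cF_r$ has $\|\bar\beta_f-\beta_f\|_1\le CR$, and hence $\|\bar\beta_f\|_1\le V+CR$. For $f\in\cN$, Jensen's inequality gives $\|\bar\beta_f-\bar\beta_{f_0}\|_2\le R/\sqrt k$. By \eqref{eq:f0} and the Cauchy--Schwarz inequality on $J$, it follows that
\[
\|\bar\beta_f\|_2\le\frac{C}{\sqrt k},\qquad\sum_{j\in J}\bar\beta_f^j\ge V-CR,\qquad\text{and so}\qquad\sum_{j\notin J}|\bar\beta_f^j|\le CR .
\]
Let $\zeta=n^{-1}\sum_i\xi_ix_i\in\R^d$, and let $\zeta^J$ be its restriction to $J$. For $f\in\cN$,
\[
|P_n\xi f|\le|\bar\beta_f\cdot\zeta|+|(\beta_f-\bar\beta_f)\cdot\zeta|+|P_n\xi e_f|
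\le\frac{C}{\sqrt k}\|\zeta^J\|_2+CR\|\zeta\|_\infty+|P_n\xi e_f| .
\]
We have $\E\|\zeta^J\|_2\le R\sqrt{k/n}$ and $\E\|\zeta\|_\infty\le\sqrt2R\delta_n$. Together with \eqref{eq:lin}, these give
\begin{equation}\label{eq:little}
\E\sup_{f\in\cN}|P_n\xi f|\le C\big(Rn^{-1/2}+R^2\delta_n\big).
\end{equation}

\emph{Step 4: a network that fits more noise.}
Choose $m=\lceil\sqrt n\rceil$ disjoint blocks of $q=\lfloor(d-k)/m\rfloor$ coordinates outside $J$. Since $d\ge n$ and $k\le2n^{1/4}$, we have $q\ge d^{1/3}$ for large $n$. Let $j_b$ maximize $\zeta^j$ over block $b$, and put
\[
g(x)=\frac{v_0}{m}\sum_{b=1}^mx^{j_b},\qquad\mu=\E\zeta^{j_1}.
\]
Then $g\in\cF_r$ by \eqref{eq:linear}. The variables $\eta_i^j=\xi_ix_i^j$, for $i\le n$ and $j\notin J$, are independent and uniform on $[-R,R]$. We claim that, for large $n$,
\begin{equation}\label{eq:mu}
cR\delta_n\le\mu\le\sqrt2R\delta_n .
\end{equation}

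The upper bound follows from that on $\E\|\zeta\|_\infty$. For the lower bound, split $\{1,\dots,n\}$ into $N=\lfloor\log q\rfloor\le n$ groups, each of size at least $n/(2N)$. Call $j$ positive if all $N$ group sums of $(\eta_i^j)_i$ are positive. This has probability $2^{-N}\ge1/q$, so the first block contains a positive $j$ with probability at least $1-1/e$. The signs of the group sums are independent of their absolute values. By Khintchine's inequality, each absolute value has mean at least $cR\sqrt{n/N}$. Considering the first positive $j$, we obtain
\[
\E\max(\zeta^{j_1},0)\ge cR\sqrt{N/n}\ge cR\delta_n.
\]
The negative part of $\zeta^{j_1}$ is at most $|\zeta^j|$ for any fixed $j$ in the block, and $\E|\zeta^j|\le R/\sqrt n$. Since $\log(2d)\ge\log n$, this proves \eqref{eq:mu} for large $n$.

For fixed $i$, the variables $\eta_i^{j_b}$, $b\le m$, are independent and bounded by $R$. Each has mean $\mu$, by exchangeability of the observations. Since $\xi_i^2=1$,
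\begin{equation}\label{eq:g}
\E P_n\xi g=v_0\mu,\qquad\E P_ng^2\le v_0^2(\mu^2+R^2/m)\le CR^2\delta_n .
\end{equation}
The variable $P_n\xi g$ is $v_0$ times the average of the block maxima of $\zeta$. It changes by at most $2v_0R/n$ when one observation is replaced. The Efron--Stein inequality thus gives
\begin{equation}\label{eq:ES}
\E|P_n\xi g-v_0\mu|\le CRn^{-1/2}.
\end{equation}

\emph{Step 5: comparison.}
Expanding $P_n(y-\hat f)^2\le P_n(y-g)^2$ and dropping the term $P_n(\hat f-f_0)^2$ gives
\[
P_n\xi g\le P_n\xi\hat f+\tfrac12P_n(g-f_0)^2\le P_n\xi\hat f+P_ng^2+P_nf_0^2 .
\]
On the event $\hat f\in\cN$, therefore,
\[
v_0\mu\le\sup_{f\in\cN}|P_n\xi f|+P_ng^2+P_nf_0^2+|P_n\xi g-v_0\mu| .
\]
By \eqref{eq:f0}, \eqref{eq:little}, \eqref{eq:g} and \eqref{eq:ES}, the right-hand side has mean at most $C(Rn^{-1/2}+R^2\delta_n)$. Markov's inequality and \eqref{eq:mu} give
\[
\PP(\hat f\in\cN)\le C\Big(\frac{1}{\sqrt{\log(2d)}}+R\Big).
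\]
This is at most $1/2$ once $R$ is small and $n_0$ is large. Outside this event, the derivative error exceeds $R^2/k\ge R^2\sqrt{\delta_n}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ls}(iii)]
In this proof $C$ may also depend on $a$ and $\kappa$.

\emph{Step 1: a Markov inequality that does not depend on $d$.}
Let $\phi$ be a polynomial of degree at most $m$ in one variable. Its Legendre expansion and the Cauchy--Schwarz inequality give
\[
\sup_{[-1,1]}|\phi'|^2\le\frac14\sum_{l=1}^m(2l+1)\lambda_l^2\,\Var_\nu(\phi)\le3m^6\Var_\nu(\phi).
\]
The conditional law of $(x^j-c_j)/\ell_j$ dominates the measure $2\kappa\ell_j\nu$. For a polynomial $q$ on $\R^d$ of total degree at most $m$, we deduce that
\[
\|\partial_jq\|_{L^2}^2\le\frac{3m^6}{2\kappa a^3}\,\E_x\Var(q\mid x^{-j}).
\]
By independence, $q$ has an orthogonal Hoeffding decomposition $q=\sum_Iq_I$ over subsets $I$ of the coordinates. Each monomial involves at most $m$ coordinates, so $q_I=0$ for $|I|>m$. Hence $\sum_j\E_x\Var(q\mid x^{-j})=\sum_I|I|\,\|q_I\|_{L^2}^2\le m\|q\|_{L^2}^2$, and
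\begin{equation}\label{eq:markov}
\|\nabla q\|_{L^2}\le Cm^{7/2}\|q\|_{L^2}.
\end{equation}

\emph{Step 2: polynomial expansion of networks.}
We use the classical device of analytic continuation through a conformal map. The function $\sigma$ is holomorphic on the strip $|\operatorname{Im}t|<\pi/2$, where $|\sigma'(t)|=|1+e^{-t}|^{-1}\le1$. On this strip it therefore satisfies $|\sigma(t)|\le|t|$ and $|\operatorname{Im}\sigma(t)|\le|\operatorname{Im}t|$. Put $\omega=\max(1,r)^{-L}$. By induction over the layers, each $h\in\cH$ extends holomorphically to $\{z\in\mathbb C^d:\|\operatorname{Im}z\|_\infty<\omega\}$, with $|h(z)|\le2r^L\|z\|_\infty$.

Let $\psi(u)=(\omega/R)\operatorname{artanh}u$ on the unit disc, and let $u_0=\tanh(R/\omega)\in(0,1)$. Then $\psi(0)=0$, $\psi(u_0)=1$ and $|\operatorname{Im}\psi|<\pi\omega/(4R)$. For real $x$ with $\|x\|_\infty<4R/\pi$ we may thus expand
\[
h(\psi(u)x)=\sum_{m\ge0}a_m(x)u^m,\qquad|u|<1.
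\]
Since $\psi(0)=0$, the Taylor series of $h$ at the origin shows that $a_m$ is a real polynomial of total degree at most $m$. The $x$-gradient of the left-hand side is also holomorphic in $u$, with Taylor coefficients $\nabla a_m(x)$.

Put $\vartheta=\sqrt{u_0}$ and $q_m=u_0^ma_m$. Cauchy's estimate on $|u|=\vartheta$ gives $|a_m|\le C\vartheta^{-m}$ on $[-R,R]^d$. Setting $u=u_0$, we obtain on this cube
\[
h=\sum_{m\ge0}q_m,\qquad\nabla h=\sum_{m\ge0}\nabla q_m,\qquad|q_m|\le C\vartheta^m .
\]

\emph{Step 3: truncation.}
Let $N\ge1$. Apply \eqref{eq:markov} to $\sum_{m\le N}q_m$, and to each later term separately. This gives
\[
\|\nabla h\|_{L^2}\le CN^{7/2}\big(\|h\|_{L^2}+\vartheta^N\big)+C\sum_{m>N}m^{7/2}\vartheta^m\le CN^{7/2}\big(\|h\|_{L^2}+\vartheta^N\big).
\]
With $N=\lceil\log(2n)/\log(1/\vartheta)\rceil$ we conclude that
\[
\|\nabla h\|_{L^2}^2\le C\log^7(2n)\big(\|h\|_{L^2}^2+n^{-2}\big)\qquad\text{for all }h\in\cH.
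\]
It remains to take $h=\hat f-f_0$ and use \eqref{eq:model-ls}.
\end{proof}

\end{document}
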